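# Limits of Partial Optimality for MAP-Inference: Pruning, Graph Covers and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial optimality methods fix some variables of a graphical model to provably optimal labels. The pruning algorithm of Swoboda et al. and its successors are known to be optimal within particular classes of certificates. These certificates, like the conclusions of message passing, remain valid on every finite cover of the model. We ask whether there is a best method with this property. We show that the pruning criterion holds exactly when a partial labeling is optimal in every cover under every boundary condition. With two labels, nothing more can be certified. With three labels, we prove that it is **undecidable** whether a variable keeps its optimal label in every cover. Hence no best method exists: every algorithm whose conclusions lift to covers labels almost nothing on some model where another such algorithm labels almost everything. The same holds for Potts models with four labels. Using the results behind the refutation of the Aldous–Lyons conjecture, we also show that undecidability survives small perturbations of the potentials.

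## 1 Introduction

MAP-inference in graphical models is NP-hard, but its local polytope relaxation often has a solution that is integral on most nodes. These integral labels need not be optimal. The algorithm of Swoboda, Shekhovtsov, Kappes, Schnörr and Savchynskyy [1] prunes them until the remaining ones pass a test against worst-case boundary potentials. It sometimes retains almost all labels and sometimes none. How much of this loss is unavoidable?

There is a natural ceiling. A certificate obtained by pruning is also valid for every finite *cover* of the model, that is, every model assembled from copies of the same nodes with the same neighbourhoods. So a label can be certified in this way only if it is optimal in all covers. In this paper we determine when pruning reaches this ceiling and whether any algorithm can reach it in general.

### 1.1 Related Work

Three lines of work are relevant.

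**(i) Persistency criteria.** For binary pairwise models, the integral part of the relaxed solution is persistent [2, 3]. Shekhovtsov [4] showed that roof duality, dead-end elimination, MQPBO, Kovtun's method and pruning all construct *relaxed improving mappings*. Optimal algorithms are known for all-to-one mappings [1, 4] and for subset-to-one mappings [4, 5]. Optimizing over all node-wise mappings is NP-hard [4]. Each of these results fixes the form of the certificate in advance. Our negative results apply to certificates of any form and size.

**(ii) Graph covers.** Anonymous distributed algorithms cannot distinguish a graph from its covers [6], and rational points of the local polytope correspond to labelings of covers [7, 8]. The closest result to our question is due to Ruozzi and Tatikonda [8]. A *complete* labeling lifts to the unique minimizer of every cover exactly when it is the unique relaxed optimum. This can be tested in polynomial time. We study the same property for *partial* labelings.

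**(iii) Undecidability.** Encoding computations by local rules is classical [11, 12]. It has been applied to distributed algorithms [9] and to message passing networks [10]. The difficulty here is that a cover may unroll any cycle, and any rule may be violated at a finite cost. The grid that carries the computation must therefore be enforced by optimality alone.

### 1.2 Contribution and Organization

Table 1 summarizes the results.

| Models | Property required in every cover | Answer |
|---|---|---|
| arbitrary | a complete labeling is uniquely optimal | polynomial [8] |
| arbitrary | a partial labeling is optimal for all boundary conditions | the pruning criterion (Theorem 1) |
| two labels | a node keeps its label | the pruning criterion (Corollary 1) |
| **three labels** | a node keeps its label | **undecidable** (Theorems 2 and 4) |
| **Potts, four labels** | a node keeps its label | **undecidable** (Theorem 3) |

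*Table 1. Persistency in all covers of a pairwise model.*

**Organization.** Sections 2 and 3 introduce covers and the corresponding notion of persistency. Section 4 characterizes pruning. Section 5 constructs a three-label model whose minimizers test the cycles of a cover, and Section 6 deduces the main theorem. Section 7 treats Potts models, tighter relaxations and perturbations. Only Theorem 4 depends on the Aldous–Lyons papers [13, 14].

## 2 MAP-Inference and Graph Covers

A *model* $\theta$ consists of a finite simple graph $G=(\mathcal V,\mathcal E)$, finite label sets $X_v$ and an energy

$$E(x)=\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v).$$

Potentials are finite, and rational when given to an algorithm. The *local polytope* $\Lambda$ consists of probability distributions $\mu_v$ and $\mu_{uv}$ such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. We write $\Lambda_A$ for the local polytope of the induced subgraph $G[A]$, $\delta(x)$ for the indicator vector of a labeling, and $E(\mu)=\langle\theta,\mu\rangle$.

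**Definition 1 (Cover).** An *$N$-cover* of $\theta$, for $N\ge1$, has $N$ copies of each node. Each edge $uv$ is replaced by a perfect matching between the copies of $u$ and those of $v$. All copies inherit their potentials. We denote the resulting energy by $\tilde E$.

**Lemma 1** ([7, 8]). *Let $x$ be a labeling of an $N$-cover. The relative frequencies of its labels and label pairs form a point $\mu\in\Lambda$ with $\tilde E(x)=NE(\mu)$. Every rational point of $\Lambda$ arises in this way.*

*Proof.* The first claim follows by counting. For the second, choose $N$ with $N\mu$ integral and give label $i$ to $N\mu_v(i)$ copies of $v$. For every edge $uv$ and all $i,j$, match $N\mu_{uv}(i,j)$ copies of $u$ labeled $i$ to copies of $v$ labeled $j$. ∎

## 3 Persistency in All Covers

**Definition 2 (Cover-persistency).** A node $v$ is *cover-persistent* with label $y_v$ if every minimizer of every cover assigns $y_v$ to all copies of $v$. The set of these nodes is $C(\theta)$.

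**Definition 3 (Liftable method).** A *method* assigns a partial labeling to every model. It is *sound* if its output always agrees with some minimizer, and *strongly sound* if it always agrees with all minimizers. It is *liftable* if, whenever it assigns $y_v$ to $v$, it also assigns $y_v$ to all copies of $v$ in every cover.

Deterministic synchronous message passing that uses neither node names nor the size of the graph is liftable [6].

Improving mappings also lift. Let $p=(p_v)$ consist of idempotent maps $p_v:X_v\to X_v$, and let $[p]\mu$ be the push-forward of $\mu$. Following [4], $p$ is *strictly $\Lambda$-improving* if $E([p]\mu)<E(\mu)$ for all $\mu\in\Lambda$ with $[p]\mu\ne\mu$.

**Proposition 1.**

*(a) Returning all cover-persistent labels is a strongly sound liftable method. Its output contains that of every such method.*

*(b) A strictly $\Lambda$-improving mapping remains so on every cover. In particular, $v\in C(\theta)$ whenever $p_v$ is constant.*

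*Proof.* Part (a) follows from the definitions, since a cover of a cover is a cover.

For (b), take a relaxed labeling $\tilde\mu$ of an $N$-cover and average it over copies to obtain $\mu\in\Lambda$. If $[p]\tilde\mu\neq\tilde\mu$, then $\tilde\mu$ gives positive mass to a label moved by $p$. So does $\mu$, and hence $[p]\mu\ne\mu$. Therefore

$$\tilde E(\tilde\mu)-\tilde E([p]\tilde\mu)=N\big(E(\mu)-E([p]\mu)\big)>0.$$

In particular, every minimizer of the cover is fixed by $p$. ∎

Thus $C(\theta)$ is the ceiling described in the introduction.

## 4 Optimality of Pruning

Let $A\subseteq\mathcal V$ and let $y$ be a labeling of $A$. With the optimal reparametrization of [1], the test energy of the pruning algorithm is, up to a constant,

$$\hat E_{A,y}(x)=E_A(x)+\sum_{\substack{uv\in\mathcal E\\ u\in A,\ v\notin A}}\ \min_{j\in X_v}\big(\theta_{uv}(x_u,j)-\theta_{uv}(y_u,j)\big). \tag{1}$$

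Here $E_A$ collects the potentials of $G[A]$. The criterion of [1] makes two approximations: it treats boundary edges separately, and it relaxes the minimization. Together they amount exactly to passing to covers.

**Theorem 1 (Characterization of the pruning criterion).** *The following are equivalent.*

*(i) $\delta(y)$ is the unique minimizer of $\hat E_{A,y}$ over $\Lambda_A$.*

*(ii) In every cover, and for every labeling of the copies of $\mathcal V\setminus A$, the unique optimal completion assigns $y$ to the copies of $A$.*

*Proof.* Let $x$ label an $N$-cover, and let $x'$ be obtained by writing $y$ on the copies of $A$. Let $\mu\in\Lambda_A$ be the frequencies of $x$ on $G[A]$. Bounding the contribution of each boundary edge by the minimum in (1) gives

$$\tilde E(x)-\tilde E(x')\ge N\big(\hat E_{A,y}(\mu)-\hat E_{A,y}(y)\big). \tag{2}$$

Under (i), the right-hand side is positive unless $x=x'$. This proves (ii).

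If (i) fails, some vertex $\mu\ne\delta(y)$ of $\Lambda_A$ satisfies $\hat E_{A,y}(\mu)\le\hat E_{A,y}(y)$. Realize $\mu$ on an $N$-cover of $G[A]$ by Lemma 1. Put $q=\max_v|X_v|$ and add $(q-1)N$ disjoint copies of $G[A]$ labeled $y$. Take $qN$ copies of each $v\notin A$, and use each label of $v$ on at least $N$ of them.

For each boundary edge $uv$, match each of the first $N$ copies of $u$ to a copy of $v$ whose label attains the minimum in (1). Complete all matchings arbitrarily. For the resulting labeling $x\neq x'$, the two sides of (2) are equal. Hence (ii) fails. ∎

By (ii), the sets that pass the test are closed under unions, and their labelings agree on overlaps. Let $P(\theta)$ be the largest one. With an exact LP solver, the pruning algorithm labels all of $P(\theta)$ [1, Theorem 2]. Let $I(\theta)$ be the set of nodes that have the same integral marginal in all relaxed optima.

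**Corollary 1.** *We have $P(\theta)\subseteq C(\theta)\subseteq I(\theta)$. With two labels, the three sets are equal.*

*Proof.* The first inclusion follows from (ii). The second holds because, by Lemma 1, each optimal vertex of $\Lambda$ comes from a minimizer of some cover.

For two labels we use the standard roof duality argument [2, 4]. By strict complementarity, we can reparametrize and subtract constants so that all potentials are nonnegative and vanish exactly on the support of a relative interior optimum $\mu$. Let $y$ be its labeling on $I(\theta)$. At every other node, both labels have positive mass. So $\theta_{uv}(y_u,\cdot)=0$ on each boundary edge. In any cover, writing $y$ makes all terms touching the copies of $I(\theta)$ vanish, while every other completion pays a positive unary term. Thus $I(\theta)$ satisfies (ii). ∎

## 5 Testing Cycles with Three Labels

We now build a model in which label 1 marks a substructure of the cover. Label 2 offers a cheaper alternative whenever a short cycle of that substructure has been unrolled.

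**Definition 4 (Closed pattern).** A *template* is a simple graph $\Gamma$ on a node set $U$ whose edges are red or blue. Let $\Delta\ge1$ bound its degrees.

A *pattern* is a finite simple graph $F$ with a *type* map to $U$ that sends edges to edges and is injective on the neighbours of each node. Edges inherit their colours. A pattern is *closed* if the ends of every red path on three nodes are joined by a blue edge.

We identify node sets with the subgraphs they induce. Every node set in a cover of $\Gamma$ is then a pattern, and subsets of closed patterns are closed. The property we need is the following.

> (∗) In a closed pattern, if two red paths of length two start at the same node and end at nodes of the same type, then they end at the same node.

Indeed, both ends are blue neighbours of the starting node.

Closedness can be detected by a pairwise energy. Counting nodes and edges, put

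$$H(F)=6|F|-10\,\mathrm{red}(F)+10\Delta\,\mathrm{blue}(F).$$

**Lemma 2.** *If $F$ is closed, then $H(F)\ge|F|$. Otherwise $F$ contains a set $T$ of three nodes with $H(T)\le-2$.*

*Proof.* Let $F$ be closed. If it has a blue edge, deleting an end of that edge lowers $H$ by at least $6$, and we use induction. If it has none, its red edges are disjoint, so $H(F)\ge6|F|-5|F|$. For the second claim, a red path on three nodes without its blue edge has $H\le18-20$. ∎

A *cost* is a function $L$ on patterns that sums integer weights over nodes and red edges, with weights depending only on types. Choose an integer $\ell\ge1$ such that deleting a node changes $L$ by at most $\ell-1$. Set

$$R=2(\Delta+1)\ell,\qquad M=10\Delta R+\ell,\qquad Q=2|U|M+6.$$

**Definition 5 (The model $\theta^{\Gamma,L}$).** Add a triangle $z,z',z''$ to $\Gamma$ and join $z$ to every node of $U$. All nodes have labels $0,1,2$.

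For a labeling $x$ of a cover, let $B$ and $S$ be the sets of copies of nodes of $U$ labeled $1$ and $2$, respectively. Let $\mathrm{cut}(B,S)$ count the edges between them, and let $z(u)$ be the copy of $z$ adjacent to $u$. The energy is

$$\begin{aligned}\tilde E(x)={}&L(B)+R\,H(S)+M\,\mathrm{cut}(B,S)\\ &+M\,\big|\{u\in B\cup S: x_{z(u)}\ne0\}\big|+Q\sum_{ab}g(x_a,x_b).\end{aligned} \tag{3}$$

The last sum runs over copies of the triangle edges, and

$$g=\begin{pmatrix}0&1&1\\1&3&-1\\1&-1&3\end{pmatrix}.$$

Each term of (3) is a sum of unary and pairwise terms that depend only on types and labels. So (3) defines a model with integer potentials.

On a triangle, $\sum g$ is minimized only by the zero labeling. On its connected 2-cover, a hexagon, it is minimized only by alternating $1$ and $2$. The triangle thus lets a cover switch off chosen copies of nodes of $U$.

To handle perturbations later, we call $x$ an *$\eta$-minimizer* if no change of $d$ labels, for any $d$, lowers the energy by more than $\eta d$. Minimizers are the case $\eta=0$.

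**Lemma 3 (Simulation).** *Let $0\le\eta<1$.*

*(a) For every $\eta$-minimizer of every cover of $\theta^{\Gamma,L}$, the pattern $B$ is closed and $L(B)\le\eta|B|$.*

*(b) For every closed pattern $F$, there is a cover containing an induced pattern $F^+$, consisting of $F$ and isolated nodes, in which every $\eta$-minimizer satisfies*

$$B\subseteq F^+\qquad\text{and}\qquad L(B)\le L(F)+\eta\,|B\mathbin{\triangle}F|.$$

*Proof.* Call a change of $d\ge1$ labels a *descent* if it lowers the energy by at least $d$. An $\eta$-minimizer admits no descent.

(a) If $u\in B$ has a neighbour in $S$, relabeling $u$ with $0$ gains at least $M-(\ell-1)\ge1$. Hence $\mathrm{cut}(B,S)=0$.

Suppose $B$ is not closed, and take $T\subseteq B$ from Lemma 2. Give label $2$ to $T$, and label $0$ to its neighbours in $B\setminus T$. At most $3(\Delta+1)$ nodes change, and all of them leave $B$. The cut stays empty and the second line of (3) does not increase. No edge joins $T$ to $S$, so $H(S\cup T)=H(S)+H(T)$. The gain is therefore at least

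$$2R-3(\Delta+1)(\ell-1)\ge3(\Delta+1).$$

This is a descent, so $B$ is closed.

Finally, relabeling all of $B$ with $0$ gains at least $L(B)$. Hence $L(B)\le\eta|B|$.

(b) Add isolated nodes to $F$ until each type occurs exactly $n\ge1$ times. The result $F^+$ is closed. Add $2n$ *spare* nodes of each type.

Over each edge of $\Gamma$, the edges of $F^+$ form a partial matching. Match the unmatched nodes of $F^+$ to spare nodes, and match the remaining spare nodes to each other. This gives a $3n$-cover of $\Gamma$ in which $F^+$ is induced. Cover the triangle by $n$ triangles and $n$ hexagons. Attach the nodes of $F^+$ to the copies of $z$ in triangles, and the spare nodes to those in hexagons.

Consider an $\eta$-minimizer of this cover. We argue in three steps.

1. Every triangle and hexagon minimizes $\sum g$. Otherwise, changing at most six labels gains at least $Q-2|U|M=6$.
2. Every spare node has label $0$. Otherwise, relabeling it with $0$ gains $M$ in the second line of (3) and loses at most $\max(\ell-1,10\Delta R)\le M-1$ in the first. Hence $B\cup S\subseteq F^+$.
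3. The set $S$ is empty. It is closed, so by Lemma 2 relabeling it with $0$ gains at least $R|S|$.

Replacing $B$ by $F$ now changes $|B\mathbin{\triangle}F|$ labels and gains exactly $L(B)-L(F)$. ∎

## 6 Undecidability of Cover-Persistency

**Theorem 2 (Main theorem).** *Fix $\varepsilon\in(0,1)$. No algorithm, given a three-label model with integer potentials and a set $O$ of at least $(1-\varepsilon)|\mathcal V|$ nodes, distinguishes the following two cases.*

*(A) Every node of $O$ is cover-persistent with label $0$.*

*(B) There is a cover in which every minimizer assigns label $1$ to some copy of each node of $O$.*

We reduce from a tiling problem. The main step is Lemma 4 below.

**Tilings.** A Wang tile is a unit square with coloured sides, and adjacent tiles must agree on their common side. It is undecidable whether a given finite tile set tiles some rectangle with an all-white boundary [11, 12].

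We first normalize the tile set. Replace each tile $t$ by the tiles $(t,J)$, where $J$ ranges over all subsets of the white sides of $t$. The sides in $J$ stay white. Any other east or west side gets a new colour recording its old colour and $J\cap\{\text{north},\text{south}\}$. Any other north or south side similarly records its old colour and $J\cap\{\text{east},\text{west}\}$.

The new tile set is *framed*: two tiles that meet along a non-white vertical side agree on whether their north sides are white, and on whether their south sides are white. The analogous statement holds for horizontal sides.

Fix a tile $t_0$ with white south and west sides. A *solution* is a tiled rectangle with $t_0$ in its south-west corner whose white sides are exactly those on its boundary. The existence of a solution is undecidable, since otherwise we could decide the original problem by trying every $t_0$.

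**The template.** Each node of $\Gamma$ has a position in $(\mathbb Z/6)^2$.

- A position with two even coordinates carries a single *corner* node.
- A position with one odd coordinate carries a *side* node for each colour.
- A position with two odd coordinates carries a *tile* node for each tile.

Red edges join nodes whose positions differ by a unit vector. A corner is joined to all such sides. A tile is joined to such a side when it has that colour in that direction. Blue edges join all pairs of nodes whose positions differ by $(\pm2,0)$, $(0,\pm2)$ or $(\pm1,\pm1)$.

Let $r$ be the node for $t_0$ at position $(1,1)$. Nodes of type $r$ in a pattern are called *roots*.

**The cost.** Nodes *demand* red neighbours in certain directions. A tile demands its four sides. A side demands its two corners and, unless it is white, its two tiles. Let $\mathrm{def}(F)$ be the number of unmet demands in $F$.

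In a closed pattern, each node has at most one red neighbour in each direction, because no blue edge joins equal positions. So $\mathrm{def}(F)$ is obtained by counting all demands and subtracting, for each red edge, the number of demands it meets. Thus there is a cost $L$ that on closed patterns equals

$$L(F)=3\,\mathrm{def}(F)-\mathrm{roots}(F).$$

**Lemma 4.** *If a solution exists, some closed pattern has $L(F)\le-1$. Otherwise every closed pattern has $L(F)\ge\frac12\mathrm{roots}(F)$.*

*Proof.* Given a solution of size $w\times h$, place its corners, sides and tiles on $\{0,\dots,2w\}\times\{0,\dots,2h\}$. Join points at $\ell_1$-distance one in red and points at distance two in blue. These offsets are distinct modulo 6, so this is a pattern. It is closed, contains a root and has no unmet demand.

Now assume that there is no solution, and let $F$ be closed. Call a tile node *complete* if its own demands and those of its four sides are met. A side is adjacent to at most two tiles, so at most $2\,\mathrm{def}(F)$ tiles are incomplete. It suffices to assign distinct incomplete tiles to the roots.

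By (∗), consecutive sides of a complete tile share their corner node. A complete tile therefore has four well-defined corners.

Let $\mathsf e(q)$ and $\mathsf n(q)$ be the tiles reached from a tile $q$ across a non-white east or north side, when they exist. These are injective partial maps. For a root $q$, put $q_{ij}=\mathsf e^i(\mathsf n^j(q))$ for all $i,j\geq0$ for which this is defined.

By framing, each $q_{0j}$ has a white west side, so it has no $\mathsf e$-preimage. Likewise $q$ has no $\mathsf n$-preimage. We can therefore recover $i$, $j$ and $q$ from $q_{ij}$ by taking preimages for as long as possible, first under $\mathsf e$ and then under $\mathsf n$. So each family $(q_{ij})$ is finite, and the families of different roots are disjoint.

Suppose that all tiles of one family are complete. Then its first column ends at a white north side, and each row ends at a white east side. By framing, the bottom row has white south sides and the top row has white north sides.

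We claim that consecutive rows have equal length and that $q_{i,j+1}=\mathsf n(q_{ij})$. The identity holds for $i=0$. If it holds for $i$, framing shows that either both rows end at $i$ or both continue. Suppose they continue. The north-east corner of $q_{ij}$ is then the north-west corner of $q_{i+1,j}$. It is also the south-east corner of $q_{i,j+1}$, and hence the south-west corner of $q_{i+1,j+1}$. Its unique eastern neighbour is therefore both the north side of $q_{i+1,j}$ and the south side of $q_{i+1,j+1}$. This side is non-white by framing, which proves the claim.

The family thus forms a solution, a contradiction. So every family contains an incomplete tile. ∎

*Proof of Theorem 2.* Start with $\theta^{\Gamma,L}$. Attach a leaf $o$ to $r$ with potential $[x_o\ne f(x_r)]$, where $f(1)=1$ and $f(0)=f(2)=0$. Attach a sufficiently large set $O$ of further leaves $v$ to $o$, with potentials $[x_v\ne x_o]$.

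In any cover, the added nodes form trees hanging from the copies of $r$. Each tree has a unique labeling of cost zero, the constant $f(x_r)$. So every minimizer uses these labelings and restricts to a minimizer of a cover of $\theta^{\Gamma,L}$.

If there is no solution, Lemma 3(a) with $\eta=0$ and Lemma 4 give $\frac12\mathrm{roots}(B)\le L(B)\le0$. No copy of $r$ is ever labeled $1$, which is case (A).

If there is a solution, Lemmas 3(b) and 4 give a cover in which every minimizer has a closed $B$ with $L(B)\le-1$. Then $B$ contains a root, which is case (B). ∎

**Corollary 2 (No optimal method).** *Let $\Phi$ be a computable, sound and liftable method, and let $\varepsilon\in(0,1)$. There are a three-label model $\theta$ and a sound liftable method $\Phi'$ such that:*

1. *$\Phi$ labels at most an $\varepsilon$-fraction of the nodes of $\theta$, while $\Phi'$ labels at least a $(1-\varepsilon)$-fraction;*
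2. *on every model, $\Phi'$ returns all labels that $\Phi$ returns, using only linear additional time.*

*Proof.* The models constructed above are connected. Add constants to their unary potentials so that each node is identified by its potential.

In case (B), soundness and liftability prevent $\Phi$ from assigning $0$ to a node of $O$. In case (A), it can assign no other label there. If $\Phi$ labeled some node of $O$ in every instance of (A), it would distinguish the two cases. So it labels no node of $O$ in some instance $\theta$ of (A).

Let $\Phi'$ run $\Phi$ and also test whether each connected component of its input is a cover of $\theta$. This only requires inspecting each node and its neighbours. On such components, $\Phi'$ assigns $0$ to all copies of $O$. These labels hold in all minimizers, and the rule is liftable. ∎

**Remark 1.** A failure of cover-persistency is witnessed by a finite cover. By Theorem 2, the size of the smallest such cover has no computable bound. Nor can any algorithmically checkable system of certificates establish exactly the cover-persistent labels. Otherwise we could decide the problem by searching for a certificate and a refuting cover in parallel.

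## 7 Extensions

**Potts Models.** A Potts model has pairwise potentials $\alpha_{uv}[x_u\ne x_v]$ with $\alpha_{uv}\ge0$. Gadgets containing cycles may be unrolled by a cover, so we use paths only.

**Theorem 3.** *Theorem 2 and Corollary 2 hold for Potts models with four labels, even on graphs whose girth exceeds any prescribed bound.*

*Proof.* We realize an arbitrary $3\times3$ cost matrix $(a_{ij})$ by a Potts path with labels $0,1,2,3$. Let $W$ be large. For labels $i\ne j$, put $\varphi(i)=-W$, $\varphi(j)=W$, and $\varphi=0$ elsewhere. The term

$$(2W+\kappa)[x_u\ne x_v]+\varphi(x_u)-\varphi(x_v)$$

is a Potts edge with unary terms. Keeping a label costs nothing, the *jump* $i\to j$ costs $\kappa$, and every other change costs at least $W+\kappa$. We *forbid* a label at a node by charging $W$ for it.

Put $d_i=a_{i1}-a_{i2}$, and name the labels $0,1,2$ as $l,m,h$ so that $d_l\le d_m\le d_h$. Concatenate the following steps.

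1. Offer the jumps $i\to3$ at cost $a_{i0}$, for $i=0,1,2$.
2. Offer $m\to l$ at cost $a_{m1}-a_{l1}$ and $m\to h$ at cost $a_{m2}-a_{h2}$. Then forbid $m$.
3. Offer $l\to m$ at cost $a_{l1}$ and $h\to m$ at cost $a_{h1}$.
4. Charge $a_{l2}$ for $l$ and $a_{h2}$ for $h$. Offer $h\to l$ at no cost, then forbid $h$.
5. Rename $3,m,l$ to $0,1,2$. This is done by repeatedly offering a free jump to the unused label and forbidding the old one.

A start label $i$ reaches the end label $0$ at cost $a_{i0}$. The start labels $l$ and $h$ reach $1$ and $2$ at the required costs. From $m$, the cheapest costs of reaching $1$ and $2$ are

$$\min(a_{m1},\,a_{m2}+d_h)=a_{m1},\qquad\min(a_{m1}-d_l,\,a_{m2})=a_{m2}.$$

For large $W$, no other labeling of the path is cheaper. The path can be lengthened by edges of weight $W$.

In the proof of Theorem 2, replace every edge by such a path before attaching $O$. Give label $3$ a unary cost at the original nodes so large that changing it to $0$ always lowers the energy. Covers of the subdivided graph are exactly the subdivisions of covers of the original graph. Minimizing over the path interiors recovers the original energy on each cover, so both proofs carry over. ∎

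**Tighter Relaxations.** Covers do not decrease girth. By Theorem 3, adding constraints on cycles of bounded length therefore does not remove the obstruction.

With triangle constraints, the obstruction appears already for two labels. Certificates for that relaxation lift to *triangle-preserving* covers, in which every triangle lifts to disjoint triangles.

**Proposition 2.** *For binary pairwise models, it is undecidable whether a given node has label $0$ on all its copies in every minimizer of every triangle-preserving cover.*

*Proof.* Take a triangle-free model from Theorem 3. Replace each node by four binary indicators, and join all indicators that belong to equal or adjacent nodes. Express the energy through the indicators, and add the penalty $W(\sum_i x_{v,i}-1)^2$ for each original node $v$.

Every triangle lies in the clique belonging to an original edge. A cover preserves triangles exactly when all these cliques lift to disjoint cliques, that is, when it comes from a cover of the original model. For large $W$, repairing a block with a positive penalty lowers the energy in any such cover. So minimizers correspond. Now consider the indicator of $x_o=1$. ∎

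**Perturbed Potentials.** The tiling construction relies on correctly placed tiles costing exactly zero. The next theorem removes this dependence on exact values.

**Theorem 4.** *No algorithm, given a three-label model $\theta$, a node $o$ and a rational $\rho>0$, distinguishes the following two cases.*

*(A) In every $\theta'$ with $\|\theta'-\theta\|_\infty\le\rho$, the node $o$ is cover-persistent with label $0$.*

*(B) There is a cover in which, for every such $\theta'$, every minimizer assigns $1$ to some copy of $o$.*

A *subgroup test* consists of a finitely generated free group, a finite subset $K$ of it, and a family of accepted subsets of $K$. In an action of the group, a point $x$ *passes* if $\{w\in K:xw=x\}$ is accepted. We use the following combination of [13, Main Theorem II] and [14, Theorem 1.1], with the challenges of the test merged into one.

> From a Turing machine one can compute a subgroup test and a rational $\lambda>0$ with these properties. If the machine halts, all points pass in some action on a nonempty finite set. Otherwise, at least a $\lambda$-fraction of the points fails in every finite action.

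*Proof of Theorem 4.* Let $k\ge2$ bound the word lengths in $K$. Let $\mathcal W$ be the ball of radius $k$ in the free group, and let $m$ be the size of the ball of radius $4k$. Write $e$ for the identity.

*The template.* A *chart* is a map $\beta:\mathcal W\to\{1,\dots,m\}$, whose values we call colours. Charts $\beta$ and $\beta'$ *agree* if

$$\beta(w)=\beta'(e)\ \Longrightarrow\ \beta(ww')=\beta'(w')\qquad\text{whenever } |w|+|w'|\le k,$$

and the same holds with their roles exchanged. A chart is *admissible* if it agrees with itself and $\{w\in K:\beta(w)=\beta(e)\}$ is accepted.

The nodes of $\Gamma$ are the colours and the admissible charts. Red edges join each chart to the colours in its image. Blue edges join all pairs of distinct colours and all pairs of distinct agreeing charts.

In a pattern, nodes whose type is a colour are called *points*. A chart node demands a point of each colour in its image. A point of colour $\gamma$ demands a chart node with $\beta(e)=\gamma$. Distinct charts with the same value at $e$ disagree, so in a closed pattern each demand is met by at most one edge. Hence there is a cost that on closed patterns equals

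$$L(F)=2D\,\mathrm{def}(F)-|F|,\qquad D=1+\lceil(\Delta+1)^4/\lambda\rceil.$$

*The machine does not halt.* Let $F$ be closed, with point set $Y$. Call a point $p$ *complete* if it has its demanded chart node $h(p)$ and all demands of $h(p)$ are met. If $h(p)$ has type $\beta$, let $p\cdot w$ be its neighbour of colour $\beta(w)$. Then $p\cdot w=p$ exactly when $\beta(w)=\beta(e)$.

Suppose $p$ and $q=p\cdot w$ are complete and $|w|+|w'|\le k$. We claim that

$$q\cdot w'=p\cdot(ww'). \tag{4}$$

The nodes $h(p)$ and $h(q)$ are red neighbours of $q$, so their charts agree. Hence the two sides of (4) have the same colour. Each side is either $q$ or a blue neighbour of $q$, and these points have distinct colours. This proves (4).

For a generator $s$, the map $p\mapsto p\cdot s$ is injective on the points for which both $p$ and $p\cdot s$ are complete. Indeed, by (4) its inverse is $q\mapsto q\cdot s^{-1}$. Extend these maps to permutations of $Y$.

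If $p$ and all $p\cdot w$ with $w\in\mathcal W$ are complete, induction using (4) shows that this action sends $p$ to $p\cdot w$ under $w$. Then $p$ passes. So every failing point lies within distance three of a node with an unmet demand, and

$$\lambda|Y|\le(\Delta+1)^3\,\mathrm{def}(F).$$

Every chart node is adjacent to a point or has an unmet demand. Thus

$$|F|\le(\Delta+1)|Y|+\mathrm{def}(F)\le D\,\mathrm{def}(F),$$

which gives $L(F)\ge|F|$. By Lemma 3(a), every $\frac12$-minimizer of every cover has $B=\emptyset$.

*The machine halts.* Take an action in which all points pass. Colour its points greedily with $m$ colours, starting with colour $1$, so that distinct points within distance $4k$ get different colours. Let $\beta_x(w)$ be the colour of $xw$. These charts are admissible, and charts of points within distance $2k$ agree.

Form $F$ from a point and a chart node for each $x$. Join the chart node of $x$ in red to the points $xw$ with $w\in\mathcal W$. Join in blue all distinct nodes with a common red neighbour. The neighbours of either node of $x$ belong to points within distance $2k$ of $x$, so they have distinct types. Thus $F$ is a closed pattern with $\mathrm{def}(F)=0$.

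Each added isolated node of $F^+$ has an unmet demand. So every $B\subseteq F^+$ satisfies

$$L(B)\ge2|B\setminus F|-|B|=L(F)+|B\mathbin{\triangle}F|.$$

In the cover given by Lemma 3(b), every $\frac12$-minimizer therefore has $B=F$. In particular, $B$ contains a point of colour $1$.

*Perturbations.* Let $r$ be the node of colour $1$. Obtain $\theta$ from $\theta^{\Gamma,L}$ by attaching the leaf $o$ as in Theorem 2, and put $\rho=1/(8|\mathcal V|)$.

In a cover, each label occurs in at most $|\mathcal V|$ terms. So every minimizer for $\theta'$ is a $\frac14$-minimizer for $\theta$. Each copy of $o$ then carries the label $f(x_r)$, since otherwise there is a descent. Any change of $d$ other labels requires adjusting at most $d$ copies of $o$. Hence the restriction to the cover of $\theta^{\Gamma,L}$ is a $\frac12$-minimizer.

Non-halting machines thus give case (A), and halting machines give case (B). ∎

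## 8 Conclusion and Outlook

Among strongly sound methods whose conclusions lift to covers, pruning cannot be improved for two labels. For any number of labels, it cannot be improved if the conclusions must withstand arbitrary boundary conditions. Without that requirement, there is no best algorithm from three labels on, and no algorithm finds a fixed positive fraction of the cover-persistent labels.

These are worst-case results. They do not restrict methods that use the global cycle structure of the input, such as exact solvers. Two cases remain open: Potts models with three labels, and binary higher order models under covers of their factor graphs.

## References

[1] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr and B. Savchynskyy. Partial optimality by pruning for MAP-inference with general graphical models. arXiv:1410.6641.

[2] P. L. Hammer, P. Hansen and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming* 28, 1984.

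[3] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming* 8, 1975.

[4] A. Shekhovtsov. Maximum persistency in energy minimization. *CVPR*, 2014. arXiv:1404.3653.

[5] A. Shekhovtsov, P. Swoboda and B. Savchynskyy. Maximum persistency via iterative relaxed inference with graphical models. arXiv:1508.07902.

[6] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[7] P. O. Vontobel and R. Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078.

[8] N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. arXiv:1002.3239.

[9] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing* 24, 1995.

[10] M. Sälzer and M. Lange. Fundamental limits in formal verification of message-passing neural networks. *ICLR*, 2023. arXiv:2206.05070.

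[11] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[12] J. Yang. Rectangular tileability and complementary tileability are undecidable. *European Journal of Combinatorics* 41, 2014.

[13] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110.

[14] L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173.
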